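\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\fuse}{fuse}
\DeclareMathOperator{\Var}{Var}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Convergence Analysis of Optimal Estimate Fusion:\\ A Counterexample to the Mossel--Tamuz Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the diffusion strategy in which every node repeatedly replaces its estimate by the minimum-variance unbiased combination of the estimates in its neighborhood. This rule takes all double counting into account. It never increases a variance, and it drives the disagreement between nodes to zero. Mossel and Tamuz conjectured in 2009 that it converges on every network. We disprove the conjecture in its original setting of a finite connected undirected network with independent, identically distributed Gaussian measurements. Firstly, we show that such networks can exactly simulate a large class of fusion recursions, started from any rational positive definite covariance. Secondly, we find a recursion in this class whose trajectories spiral onto a circle for an open set of symmetric initial covariances. On the resulting network, with probability one, every estimate oscillates forever with nonvanishing amplitude, and its phase at iteration $i$ is asymptotic to $(\ln i)/\sqrt2$. Finally, we observe that restricting the weights to be nonnegative restores convergence.
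\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ooperative} methods for least squares let each node of a network combine the estimates of its neighbors \cite{Sayed,LiScaglione}. These estimates share measurements, so a combination with fixed weights counts some data many times. Wu, Xiong and Tan \cite{Wu} close their study of diffusion Gauss-Newton (GN) by proposing optimal fusion with adaptive weights as the remedy. Adaptive combiners have also been developed for Kalman and least-mean-squares filtering \cite{Cattivelli,Takahashi}, and instabilities have been reported in simulations that allow negative weights \cite{FernandezBes}.

In the ideal form of this remedy, each node knows the exact covariance of its neighbors' estimates and forms their best unbiased combination. Mossel and Tamuz \cite{MT} introduced this process under the name \emph{iterative maximum likelihood}. They proved that the variances decrease to a common limit, that the nodes agree asymptotically, and that the increments are square summable. They established convergence for vertex-transitive graphs, stars and the path on four nodes. They conjectured it for all networks \cite[Conjecture 2.6]{MT} and put it first in their list of open problems.

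Related convergence theorems use additional memory. Nodes that remember everything they have heard produce martingales \cite{BV}, and in the Gaussian model they reach the centralized estimate in finite time \cite{DVZ,MOT}. Retaining one's own measurement already identifies the limit; see \cite{TA} and \cite[Proposition 4.3]{MT}. Other work treats acyclic networks \cite{Stolarczyk} or a moving state with fresh measurements \cite{DGH}. To our knowledge the conjecture has remained open, and no counterexample has been given even with correlated measurements.

The purpose of this paper is to show that the conjecture is false. We construct a network on which every node satisfies
\[
x_k^i=x^o+Z_0+Z_1\cos\vartheta^i+Z_2\sin\vartheta^i+O(1/i),\qquad \vartheta^i\sim\frac{\ln i}{\sqrt2},
\]
where $x^o$ is the true parameter and $Z_0,Z_1,Z_2$ are independent nondegenerate Gaussian variables (Theorem 2). The main tool is a simulation theorem (Theorem 1), which lets us choose the initial covariance freely although the measurements are independent.

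Three classical ideas enter the proof. Nodes that hear the same values act alike, as in the theory of graph coverings \cite{Angluin,BoldiVigna}. Symmetry is exploited through the representations of the symmetric group on subsets \cite{Diaconis,GM}. Slow orbits are found along a characteristic direction of a neutral fixed point, as in \cite{Hakim}.

\textbf{Notation:} Subscripts $k,l$ index nodes, superscripts $i,t$ index time, and a superscript $+$ marks the next value of a variable. The indicator of a set $S$ is $\one_S$. We regard $\mathbb C$ as a Euclidean plane with imaginary unit $\jmath$, and write $(u)_r=u(u-1)\cdots(u-r+1)$.

\section{Description of diffusion with optimal estimate fusion}
\subsection{Centralized solution}
Node $k\in\{1,\ldots,N\}$ measures $y_k=x^o+\varepsilon_k$, where $x^o\in\mathbb R$ is unknown. With residuals $f_k(x)=x-y_k$, the least squares problem is
\begin{equation}
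\min_x\ \sum_{k=1}^N|f_k(x)|^2 .
\end{equation}
A fusion center solves it in one full GN step, which returns the mean of the measurements.

\subsection{Diffusion with optimal fusion}
Let $\mathcal N_k$ consist of $k$ and its neighbors. A full GN step on the residuals in $\mathcal N_k$ returns the non-cooperative estimate $x_k^1=|\mathcal N_k|^{-1}\sum_{l\in\mathcal N_k}y_l$. From then on the nodes use only current estimates:
\begin{equation}\label{rule}
x_k^{i+1}=\sum_{l\in\mathcal N_k}c_{kl}^i\,x_l^i,\qquad \sum_{l\in\mathcal N_k}c_{kl}^i=1 .
\end{equation}
The deterministic real weights $c_{kl}^i$ minimize $\Var x_k^{i+1}$. The weights need not be unique, but the resulting estimate is. The first step is itself an instance of (\ref{rule}) with $x_k^0=y_k$, so this is exactly the process of \cite{MT}. We ask whether $x_k^i$ must have a limit.

\section{Convergence analysis}
\subsection{Assumptions and data model}
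\textbf{Assumption 1.} The network is finite, connected and undirected. The noises $\varepsilon_k$ are independent standard Gaussian variables.

We can write $x_k^i=x^o+\langle\tilde x_k^i,\varepsilon\rangle$ with a deterministic vector $\tilde x_k^i\in\mathbb R^N$ whose entries sum to one. Covariances are then inner products. For a finite set $\mathcal S$ of vectors, let $\fuse\mathcal S$ be the point of least norm in its affine hull. The process becomes
\begin{equation}
\tilde x_k^1=\one_{\mathcal N_k}/|\mathcal N_k|,\qquad \tilde x_k^{i+1}=\fuse\{\tilde x_l^i:l\in\mathcal N_k\}.
\end{equation}
A point $v$ of the affine hull of $\mathcal S$ equals $\fuse\mathcal S$ if and only if
\begin{equation}\label{crit}
\langle u,v\rangle=\|v\|^2\quad\text{for all }u\in\mathcal S .
\end{equation}

\subsection{Simulation of correlated estimates}
A \emph{template} is a finite connected bipartite graph with ordered sides $(P,Q)$ in which all degrees are at least three and
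\begin{equation}\label{sep}
\partial a\not\subseteq\partial c\quad\text{for distinct }a,c\in P .
\end{equation}
Here $\partial a$ is the set of neighbors of $a$. Given vectors $v_a^0=v_a$ for $a\in P$, \emph{alternating fusion} is the recursion
\begin{equation}\label{alt}
v_u^{t+1}=\fuse\{v_{u'}^t:u'\in\partial u\},
\end{equation}
which places vectors on $Q$ at odd times and on $P$ at even times.

We say that a network \emph{simulates} $(v_a)$ if each node $k$ can be labeled with an edge $(a,b)\in P\times Q$ so that, for all $t\ge0$,
\begin{equation}\label{sim}
\tilde x_k^{i_0+t}=\Phi v_a^t\quad(t\text{ even}),\qquad \tilde x_k^{i_0+t}=\Phi v_b^t\quad(t\text{ odd}).
\end{equation}
Here $i_0$ is a fixed time, and $\Phi$ is a fixed linear map on the span of the $v_a$ that multiplies all inner products by one positive constant.

Independent measurements initially produce only short-range correlations, so we need a measure of range. A \emph{presentation} of $(v_a)$ is a finite orthogonal system with positive rational squared norms in which every $v_a$ has rational coordinates. The \emph{support} of a basis vector is the set of $a$ for which it occurs in $v_a$. We require every $a$ to have a \emph{private} basis vector, meaning one with support $\{a\}$. A support is \emph{local} if it is a proper subset of $\partial b$ for some $b\in Q$.

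Let $W_d(o)$ be the set of endpoints of walks of length exactly $d$ from a vertex $o$. A presentation has \emph{reach} $d$ if, for some $o$, every support is local or contained in $W_d(o)$. Thus reach zero means that all supports are local. The first lemma shortens the reach by going one step back in time.

\textbf{Lemma 1.} Suppose that $(v_a)$ has a presentation of reach $d\ge1$. Then there are a template $(P',Q')$, a map $\pi$ sending $P'$ to $Q$ and $Q'$ to $P$, and vectors on $P'$ in a larger Euclidean space, with the following properties.

(1) $\pi(\partial u)=\partial\pi(u)$ for every vertex $u$.

(2) The new vectors have a presentation of reach $d-1$.

(3) One fusion step gives each $u\in Q'$ the vector $v_{\pi(u)}$.

\textit{Proof}: See Appendix A.

\textbf{Lemma 2.} If $(v_a)$ has a presentation of reach zero, then some network satisfying Assumption 1 simulates it with $i_0=2$.

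\textit{Proof}: See Appendix B.

\textbf{Theorem 1.} On any template, every family $(v_a)_{a\in P}$ with a rational positive definite Gram matrix is simulated by a network satisfying Assumption 1.

\textit{Proof}: Write the Gram matrix as $\epsilon I$ plus a positive definite matrix, with $\epsilon>0$ rational. A rational $LDL^T$ factorization of the second term gives a presentation of an isometric copy of the family, with private vectors supplied by $\epsilon I$. Its reach is finite, because $W_d(o)=P$ for $o\in P$ and large even $d$.

By properties (1) and (3) of Lemma 1, the new recursion copies the old one with a delay of one step. A network that simulates the new family therefore simulates the old one. Apply Lemma 1 until the reach is zero, and then apply Lemma 2. \done

\subsection{Recursion relation on a symmetric template}
Define a graph $K$ with three kinds of vertices: a hub, the $9$-element subsets $T$ of $\{1,\ldots,33\}$, and the $11$-element subsets $S$. Join the hub to every $T$. Join $S$ to $T$ when they are disjoint, and $S$ to $S'$ when they are disjoint.

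Our template consists of two copies of the vertex set of $K$, joined according to adjacency in $K$. It is connected, since $K$ is connected and contains a triangle. Condition (\ref{sep}) holds within each kind, where the neighborhoods are distinct and of equal size. It also holds across kinds: only the sets $T$ are adjacent to the hub, only the sets $S$ have neighbors of both sizes, and only the hub is adjacent to all $T$. We may thus regard (\ref{alt}) as a recursion on $K$ itself.

We use the following standard facts \cite{Diaconis,GM}. For $j\le16$, the real functions on $j$-subsets decompose under the symmetric group as $U_0\oplus\cdots\oplus U_j$. The $U_r$ are absolutely irreducible, pairwise inequivalent and independent of $j$, and $U_0$ consists of the constants. The stabilizer of a $j$-subset fixes exactly one line in each of them. The function
\[
S\mapsto\prod_{u=1}^r\big(\one_S(2u-1)-\one_S(2u)\big)
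\]
belongs to $U_r$.

Choose unit vectors $\xi_r(S),\xi_r(T)\in U_r$ on the fixed lines, equivariantly. The mean of $\xi_r(S')$ over the sets $S'$ disjoint from $S$ is then $\gamma_r\xi_r(S)$ for a constant $\gamma_r$. The two analogous means between sizes $9$ and $11$ have a common factor $\delta_r$, equal to $\langle\xi_r(S),\xi_r(T)\rangle$ for disjoint $S,T$. Averaging the displayed function over the $j'$-sets disjoint from a $j$-set multiplies it by $(-1)^r(j')_r/(33-j)_r$. Hence
\begin{equation}\label{gd}
\gamma_r=(-1)^r\frac{(11)_r}{(22)_r},\qquad \delta_r^2=\frac{(9)_r(11)_r}{(22)_r(24)_r},\qquad\text{so that}\quad \gamma_1=-\tfrac12,\quad\delta_1^2=\tfrac3{16}.
\end{equation}

By Schur's lemma, every permutation-invariant positive definite matrix on the vertices of $K$ is the Gram matrix of vectors
\begin{equation}\label{form}
v_{\rm hub}=H+A,\qquad v_T=H+B+\sum_{r=1}^{9}\xi_r(T)\otimes w_r,\qquad v_S=H+C+\sum_{r=1}^{11}\xi_r(S)\otimes z_r
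\end{equation}
in $\mathbb R\oplus\mathbb C\oplus\bigoplus_r(U_r\otimes\mathbb R^2)$. Here $H\in\mathbb R$, $A,B,C\in\mathbb C$ and $z_r,w_r\in\mathbb R^2$, with $w_{10}=w_{11}=0$. The point $H$ is the foot of the perpendicular from the origin to the plane through the means of the three kinds.

Conversely, (\ref{form}) has a positive definite Gram matrix when $H\ne0$, the points $A,B,C$ are not collinear, $z_r$ and $w_r$ are linearly independent for $r\le9$, and $z_{10},z_{11}\neq0$.

The fused vector at a vertex is unique, so it is fixed by the stabilizer of that vertex. The stabilizer is transitive on the neighbors of each kind. It therefore suffices to fuse the means over these kinds, of which there are at most two. The form (\ref{form}) is preserved, $H$ is constant, and
\begin{equation}\label{lin}
\begin{gathered}
A^+=B,\qquad B^+=C+s(C-A),\qquad C^+=C+\tau(C-B),\\
w_r^+=(1+s)\delta_rz_r,\qquad z_r^+=(1+\tau)\gamma_rz_r-\tau\delta_rw_r .
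\end{gathered}
\end{equation}
The real number $s$ minimizes $|B^+|^2+\sum_r\|w_r^+\|^2$, and $\tau$ minimizes $|C^+|^2+\sum_r\|z_r^+\|^2$.

We now remove rotation and scale. Put $E=C-B$ and define
\begin{equation}\label{shape}
\zeta=\alpha+\jmath\beta=\frac{C-A}{E},\quad m=-\frac{\langle C,C-A\rangle}{|E|^2},\quad n=-\frac{\langle C,E\rangle}{|E|^2},\quad p=\frac{\|z_1\|^2}{|E|^2},\quad \delta_1w_1=-qz_1+w^\perp,
\end{equation}
where $w^\perp\perp z_1$. The \emph{auxiliary coordinates} are $\|w^\perp\|^2$ and the Gram matrices of $(z_r,w_r)$ for $r\ge2$, all divided by $|E|^2$. Together with $(\alpha,m,n,p,q)$ and $\beta$ they form the \emph{shape}. The definitions give, for $\beta\ne0$,
\begin{equation}\label{CE}
C/E=-n+\jmath\,(n\alpha-m)/\beta .
\end{equation}

By (\ref{lin}), the shape evolves by a rational map. When the auxiliary coordinates vanish, they stay zero, and the two minimizations read
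\begin{equation}\label{opt}
m=s|\zeta|^2+\tfrac3{16}(1+s)p,\qquad n=\tau+(\tfrac12-q)gp,\qquad\text{where } g=\tfrac12+(\tfrac12-q)\tau .
\end{equation}
Since $E^+=(\tau-s\zeta)E$ and $z_1^+=-gz_1$, we obtain, with $\ell=|\tau-s\zeta|^2$,
\begin{equation}\label{map}
\begin{gathered}
\zeta^+=\frac{1+\tau}{\tau-s\zeta},\qquad m^+=\frac{(1+\tau)(n-\tau)}{\ell},\qquad n^+=\frac{\tau(n-\tau+s\alpha)-sm}{\ell},\\
p^+=\frac{g^2p}{\ell},\qquad q^+=\frac{3(1+s)}{16g}.
\end{gathered}
\end{equation}
Substitution shows that
\begin{equation}\label{fix}
(\alpha,m,n,p,q)=(3,\tfrac92,\tfrac72,6,\tfrac14),\qquad\beta=0
\end{equation}
is a fixed point, with $s=\frac13$, $\tau=2$ and $g=\ell=1$. The full shape map is smooth near it. In view of (\ref{CE}), it describes a cluster of estimates whose size is negligible compared with its distance from $H$.

\subsection{Boundedness of the shape}
Let $\theta$ collect the deviations from (\ref{fix}) of all shape coordinates other than $\beta$, including the auxiliary ones.

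\textbf{Lemma 3.} There is a linear decomposition $\theta=eR+\omega$, where $e$ is a scalar and $R$ is a fixed vector with zero auxiliary coordinates, with the following property. For some norm and some $\lambda<1$, as $\Delta=|e|+|\beta|+\|\omega\|\to0$,
\begin{equation}\label{nf}
\begin{aligned}
e^+&=e+\tfrac76e^2-\tfrac1{27}\beta^2+O(\Delta\|\omega\|+\Delta^3),\\
\beta^+&=\beta\big(1+e+O(\|\omega\|+\Delta^2)\big),\\
\|\omega^+\|&\le\lambda\|\omega\|+O(\Delta^2).
\end{aligned}
\end{equation}

\textit{Proof}: See Appendix C.

\textbf{Lemma 4.} For a sufficiently large constant $D$ and all sufficiently small $\bar\beta>0$, the shape map sends the region
\begin{equation}\label{trap}
0<\beta\le\bar\beta,\qquad \Big|\frac e\beta+\frac{\sqrt2}3\Big|\le\frac14,\qquad\|\omega\|\le D\beta^2
\end{equation}
into itself. Every orbit in this region satisfies $\beta^t\sim3/(\sqrt2\,t)$, and $\sum_t(\beta^t)^2\le5\bar\beta$.

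\textit{Proof}: See Appendix D.

\subsection{Failure of convergence}
\textbf{Theorem 2.} For every $\eta>0$ there is a network satisfying Assumption 1 on which every node obeys
\begin{equation}\label{main}
x_k^i=x^o+Z_0+Z_1\cos\vartheta^i+Z_2\sin\vartheta^i+O(\|\varepsilon\|/i).
\end{equation}
The variables $Z_0,Z_1,Z_2$ are independent centered Gaussians that do not depend on $k$, with $\Var Z_1=\Var Z_2=\sigma^2>0$ and $\Var Z_0\le\eta\sigma^2$. The angles are deterministic and satisfy
\begin{equation}\label{angle}
\vartheta^{i+1}-\vartheta^i\sim\frac1{\sqrt2\,i}.
\end{equation}
With probability one, the limit points of $(x_k^i)_i$ fill an interval of positive length. The estimates also fail to converge in probability and in mean square. Hence Conjecture 2.6 of \cite{MT} is false.

\textit{Proof}: We first choose the initial vectors. Take $0<\beta<\bar\beta$ and $\theta=-(\sqrt2/3)\beta R$, which is an interior point of (\ref{trap}). Perturb the auxiliary coordinates slightly, so that $z_r,w_r$ are independent for $r\le9$ and $z_{10},z_{11}\ne0$. Realize this shape with $E=1$ by means of (\ref{CE}), and choose $0<H^2<\eta|C|^2/4$. Since $\beta\neq0$, the points $A,B,C$ are not collinear, and the Gram matrix of (\ref{form}) is positive definite.

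Orient the plane so that $\beta>0$. The shape, $H^2$ and $|C|^2$ then depend continuously on the invariant Gram matrix. Invariance only requires certain entries to be equal, so rational matrices are dense among the invariant ones. We may therefore take the Gram matrix to be rational while keeping all the strict inequalities. Theorem 1 provides a network that simulates these vectors.

By Lemma 4 the shape stays in (\ref{trap}), where $\tau=2+O(\beta)$ and $n\alpha-m=6+O(\beta)$. Equations (\ref{lin}) and (\ref{CE}) give
\begin{equation}\label{rot}
\frac EC=-\frac{\jmath\beta}6+O(\beta^2),\qquad \frac{C^+}{C}=1-\frac{\jmath\beta}{3}+O(\beta^2).
\end{equation}
Thus $\ln|C|$ changes by $O(\beta^2)$ at each step. Lemma 4 yields $|C^t|=\varrho+O(1/t)$ for some $\varrho$, and $\varrho\ge|C^0|/2>0$ if $\bar\beta$ is small. The argument of $C$ decreases by $\beta^t/3+O(t^{-2})\sim1/(\sqrt2\,t)$ at each step. Defining $\vartheta^{i_0+t}=-\arg C^t$, accumulated along the orbit, gives (\ref{angle}).

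The shape is bounded and $|E^t|=O(1/t)$. Every vector in (\ref{form}) is therefore
\[
H+\varrho\exp(-\jmath\vartheta^{i_0+t})+O(1/t).
\]
Let $Z_0,Z_1,Z_2$ be the inner products of $\varepsilon$ with the images under $\Phi$ of the three orthogonal vectors $H\in\mathbb R$ and $\varrho,-\jmath\varrho\in\mathbb C$. Then (\ref{sim}) gives (\ref{main}) and the stated variances.

By (\ref{angle}), the angles tend to infinity in steps that tend to zero. They consequently accumulate at every point modulo $2\pi$. The limit points of $x_k^i$ form the interval with center $x^o+Z_0$ and radius $(Z_1^2+Z_2^2)^{1/2}$. Two deterministic subsequences converge to $x^o+Z_0+Z_1$ and $x^o+Z_0-Z_1$, which excludes convergence in probability. \done

\subsection{Convergence behaviors}
The usual performance measures do not reveal the oscillation. On the network of Theorem 2, the mean-square deviation of each node decreases monotonically to its limit. The disagreement between nodes and the change between consecutive iterates are both $O(1/i)$, so a stopping test based on either quantity is eventually passed. Nevertheless, for every fixed $u>1$,
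\begin{equation}
\lim_{i\to\infty}\operatorname{Corr}\big(x_k^i,x_k^{\lfloor ui\rfloor}\big)=\frac{\Var Z_0+\sigma^2\cos\big((\ln u)/\sqrt2\big)}{\Var Z_0+\sigma^2}.
\end{equation}
For $u=\exp(\pi\sqrt2)\approx85$ this limit is at most $-1+2\eta$. Running about $85$ times longer nearly reverses the error, however long the network has already run.

Theorem 2 concerns the unrestricted weights of (\ref{rule}). The combination step of \cite{Wu} uses weights in $[0,1]$, and an elementary argument shows that keeping this restriction is enough for convergence.

\textbf{Proposition 1.} If the variance in (\ref{rule}) is minimized over nonnegative weights, then all estimates converge to a common limit on every network satisfying Assumption 1.

\textit{Proof}: Projection onto a convex hull gives
\[
\|\tilde x_l^i-\tilde x_k^{i+1}\|^2\le\|\tilde x_l^i\|^2-\|\tilde x_k^{i+1}\|^2\qquad(l\in\mathcal N_k).
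\]
The norms therefore decrease, and by connectivity they have a common limit. The same inequality then shows that the diameter of $\{\tilde x_k^i\}_k$ tends to zero. The convex hulls of these sets are nested, so they shrink to one point. \done

\section{Conclusions}
Optimal estimate fusion need not converge, even for one scalar parameter, independent identically distributed Gaussian measurements and a fixed undirected network. This settles the convergence conjecture of Mossel and Tamuz in the negative. A convergence guarantee for optimal weights needs a further ingredient, such as a sign constraint or memory of the original measurement. Our network is extremely large, and its construction uses exact linear dependences among estimates. Whether convergence holds on trees or on typical random networks remains open.

\appendices
\section{Proof of Lemma 1}
\subsection{The new template}
Let $P'$ be the set of edges $(a,b)$ of the old template, with $\pi(a,b)=b$. For each $a\in P$, put into $Q'$ a vertex $a^*$ adjacent to all $(c,b)\in P'$ with $b\in\partial a$. For each such $w=(c,b)$ with $c\ne a$, add a vertex $a^w$ that has the same neighbors except $w$. Set $\pi(a^*)=\pi(a^w)=a$.

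Every vertex over $a$ is adjacent to all $(a,b)$ with $b\in\partial a$. Every vertex over $b$ is adjacent to all $a^*$ with $a\in\partial b$. This gives property (1), connectivity and the degree bound.

To check (\ref{sep}), take distinct $w=(c,b)$ and $w'=(c',b')$, and choose $a\in\partial b\setminus\{c'\}$. If $b'\in\partial a$, then $a^{w'}$ is adjacent to $w$ and not to $w'$. Otherwise $a^*$ has this property.

\subsection{The new vectors}
We construct vectors $u_{ab}$ on $P'$ such that
\begin{equation}\label{goal}
\frac1{|\partial a|}\sum_{b\in\partial a}u_{ab}=v_a,\qquad \langle u_{ab},v_c\rangle=\|v_c\|^2\quad\text{for all }c\in\partial b .
\end{equation}
Property (3) then follows from (\ref{crit}).

After enlarging the space, split one private basis vector of each $a$ into orthogonal parts of equal length. Name them $\nu_{ab}$ and $\nu_{abc}$, where $b\in\partial a$ and $c\in\partial b$. Assign each component of $v_a$ to a neighbor of $a$ as follows.
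\begin{itemize}
\item The components along $\nu_{ab}$ and $\nu_{abc}$ go to $b$.
\item For any other basis vector with local support, fix one $b$ whose neighborhood contains the support, and use it for all $a$.
\item Each remaining component has $a\in W_d(o)$ and goes to a neighbor of $a$ in $W_{d-1}(o)$.
\end{itemize}
Let $u_{ab}$ be $|\partial a|$ times the sum of the components assigned to $b$. The first equation of (\ref{goal}) holds.

For each pair $a,c\in P$, choose $b_{ac}\in\partial a$, with $b_{ac}\notin\partial c$ when $c\ne a$. This is possible by (\ref{sep}). For each $b\in\partial a\cap\partial c$ other than $b_{ac}$, add to $u_{ab}$ the rational multiple of $\nu_{cba}$ that makes $\langle u_{ab},v_c\rangle=\|v_c\|^2$, and subtract the same vector from $u_{ab_{ac}}$.

These transfers preserve the mean. Transfers for different $c$ do not interfere, since $\nu_{cba}$ is orthogonal to every old vector except $v_c$. The only required equation not imposed is the one with $c=a$ and $b=b_{aa}$. It follows by taking the inner product of the first equation of (\ref{goal}) with $v_a$.

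It remains to inspect the new supports. The vector $\nu_{ab}$ is private to $(a,b)$. The support of $\nu_{cba}$ lies in $\{(c,b),(a,b),(a,b_{ac})\}$, a proper subset of $\partial a^*$. A basis vector of the second class is supported over a single $b$, so its support is a proper subset of $\partial a^*$ for any $a\in\partial b$. The same holds for the third class when $d=1$.

When $d\ge2$, the third class is supported over $W_{d-1}(o)$. Let $o'=o^*$ if $o\in P$, and let $o'$ be any vertex over $o$ otherwise. Lifting walks through the starred vertices shows that these supports lie in $W_{d-1}(o')$. This proves property (2). \done

\section{Proof of Lemma 2}
We first describe the network by finitely many \emph{cells}, each with a positive mass and an edge of the template as its label, and by edge densities between cells. An integral is a sum over cells weighted by mass. All masses, function values and parameters below are rational.

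\subsection{Source cells}
Put $\Pi_c=\|v_c\|^{-2}$. We construct source cells and functions $h_c$, $c\in P$, such that
\begin{equation}\label{mom}
\int h_c=\Pi_c,\qquad\int h_ch_{c'}=\Pi_c\Pi_{c'}\langle v_c,v_{c'}\rangle ,
\end{equation}
and such that $h_c$ vanishes on a cell labeled $(a,b)$ unless $c\in\partial b\setminus\{a\}$.

Set aside one private basis vector for each $c$. Every other basis vector $\nu$ has its support in $\partial b\setminus\{a\}$ for some edge $(a,b)$. Give it two cells with this label, each of mass $\|\nu\|^2/2$. On them let $h_c$ be $\pm\Pi_c$ times the $\nu$-coordinate of $v_c$.

Next, for each edge $(a,b)$ and each $c\in\partial b\setminus\{a\}$, add two \emph{$c$-probes} labeled $(a,b)$. On these cells $h_c=\pm\Lambda$, where $\Lambda=|P|+1$, and all other functions vanish. Give all probes the same mass, small enough that $\int h_c^2$ still falls short of its target by some $\mu_c>0$.

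Finally, add for each $c$ one cell with a permitted label and mass $\Pi_c^2/\mu_c$. On it let $h_c=\mu_c/\Pi_c$ and let the other functions vanish. Now (\ref{mom}) holds.

\subsection{Balancing functions}
Let $\Omega_b$ be the set of source cells with second label $b$. Let $\Omega_{ab}$ be the set of those with first label $a$ or second label $b$. We claim that there are functions $g_{ab}$ supported on $\Omega_{ab}$ with
\begin{equation}\label{gab}
\sum_{b\in\partial a}g_{ab}=h_a,\qquad\int g_{ab}(1-h_c)=0\quad(c\in\partial b).
\end{equation}
Start from $g_{ab}=h_a\one_{\Omega_b}$, and take $b_{ac}$ as in Appendix A. For $b\ne b_{aa}$, enforce the equation for $c=a$ by moving a multiple of the indicator of one cell labeled $(a,b)$ from $g_{ab}$ to $g_{ab_{aa}}$. This is possible because $h_a=0$ on that cell. The equation at $b_{aa}$ follows from $\int h_a(1-h_a)=0$.

Then, for $c\in\partial b\setminus\{a\}$, move a multiple of the difference of the indicators of the two $c$-probes labeled $(a,b)$ from $g_{ab}$ to $g_{ab_{ac}}$. This changes only the integrals against $1-h_c$, and $c\notin\partial b_{ac}$. The claim follows.

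On $\Omega_b$ consider the vector function $\mathbf r=(1-h_c)_{c\in\partial b}$. On the probes it takes the values $\one\pm\Lambda\mathbf e_c$, where $\mathbf e_c$ is a coordinate vector. As $\Lambda>|\partial b|$, the convex cone they generate contains $-\one$, and hence the whole space. So there are functions $\phi_b,\psi_b$ supported on $\Omega_b$ with
\begin{equation}\label{phipsi}
0<\phi_b\le\tfrac12\ \text{ on }\Omega_b,\qquad\int\phi_b\mathbf r=0,\qquad\int\psi_b\mathbf r=-\one .
\end{equation}
To obtain $\phi_b$, start from the constant function, add nonnegative values on probes, and rescale. The same procedure gives a function $\chi_{ab}$, positive on the cells labeled $(a,b)$ and zero elsewhere, with $\int\chi_{ab}h_c=0$ for all $c$.

Call two edges \emph{touching} if they are equal or share an endpoint. Let $n_{ab}$ be the number of edges touching $(a,b)$, and put $\bar\chi_{ab}=\sum_{b'\in\partial a\setminus\{b\}}\chi_{ab'}$. For small $\epsilon>0$ define
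\begin{equation}\label{Fab}
F_{ab}^\pm=\phi_b+\epsilon\bar\chi_{ab}+\epsilon\Big(n_{ab}+\int\bar\chi_{ab}\Big)\psi_b\pm\epsilon^2g_{ab}.
\end{equation}
These functions take values in $(0,1)$ on $\Omega_{ab}$, vanish elsewhere, and satisfy
\begin{equation}\label{Fint}
\int F_{ab}^\pm(1-h_c)=-\epsilon n_{ab}\qquad(c\in\partial b).
\end{equation}

\subsection{Edge densities}
Cut each source cell into $M$ equal cells, called \emph{atoms}. Let $\mathsf m$ be an atom with first label $a$, and let $b\in\partial a$. Obtain $F_{\mathsf mb}^\pm$ from $F_{ab}^\pm$ by raising its value on $\mathsf m$ to $1$ and lowering it uniformly on the rest of the parent cell, keeping the integral over the parent. For large $M$ all values stay in $[0,1]$.

For each triple $(\mathsf m,b,\pm)$ add a \emph{helper cell} labeled $(a,b)$, on which every $h_c$ is zero. The helpers with a given label have equal masses that add up to $\epsilon$. Define a symmetric density $\rho$ as follows, with value zero in all other cases.
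\begin{itemize}
\item Between helpers with touching labels, $\rho=1$.
\item Between the helper $(\mathsf m,b,\pm)$ and an atom $\mathsf u$, $\rho=F^\pm_{\mathsf mb}(\mathsf u)$.
\item Between atoms $\mathsf u,\mathsf v$ in $\Omega_b$,
\[
\rho(\mathsf u,\mathsf v)=\phi_b(\mathsf u)\phi_b(\mathsf v)+G(\mathsf u)\psi_b(\mathsf v)+\psi_b(\mathsf u)G(\mathsf v)-\kappa_b\psi_b(\mathsf u)\psi_b(\mathsf v).
\]
\end{itemize}
Here $G(\mathsf u)$ is the integral of $\rho(\mathsf u,\cdot)$ over the helpers, and $\kappa_b$ is defined by $\int_{\Omega_b}G\,\mathbf r=-\kappa_b\one$. Such a scalar exists. Indeed, the last terms of (\ref{Fab}) cancel between paired helpers, and every other term contributes a multiple of $\one$.

Both $G$ and $\kappa_b$ are $O(\epsilon)$ uniformly in $M$. Choosing first $\epsilon$ small and then $M$ large makes the densities of the third kind lie in $(0,1)$.

Every cell $\mathsf u$ with second label $b$ now satisfies
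\begin{equation}\label{harmless}
\int\rho(\mathsf u,\cdot)(1-h_c)=0\qquad(c\in\partial b).
\end{equation}
For a helper, the atoms contribute $-\epsilon n_{ab}$ by (\ref{Fint}), and the helpers contribute $\epsilon n_{ab}$. For an atom, the atoms contribute $-G(\mathsf u)$ by (\ref{phipsi}), and the helpers contribute $G(\mathsf u)$.

Moreover, for every atom $\mathsf m$ with first label $a$,
\begin{equation}\label{span}
\sum_{b\in\partial a}\big[\rho((\mathsf m,b,+),\cdot)-\rho((\mathsf m,b,-),\cdot)\big]=2\epsilon^2h_a .
\end{equation}
On helpers both sides vanish. On atoms outside the parent of $\mathsf m$, this is (\ref{gab}). On that parent $h_a=0$. There the left side vanishes on $\mathsf m$, is constant on the rest and has integral zero, so it vanishes too.

\subsection{The network}
Take a sufficiently divisible integer $L$, and replace a cell of mass $\mu$ by $L\mu$ nodes carrying its label. Join distinct cells by a biregular bipartite graph of density $\rho$. Inside a cell use a regular graph of degree $L\mu\rho-1$; all diagonal densities are positive. Circulant graphs and their blow-ups provide these graphs. For a node $k$ in $\mathsf u$, the set $\mathcal N_k$ then contains exactly the fraction $\rho(\mathsf u,\mathsf v)$ of every cell $\mathsf v$.

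Let $k$ have label $(a,b)$. The labels occurring in $\mathcal N_k$ are exactly the edges touching $(a,b)$. The network is connected, since the helpers form a connected subgraph and every node is adjacent to a helper.

If $k$ lies in an atom, call that atom $\mathsf m$. Otherwise let $\mathsf m$ be any atom with first label $a$. In both cases $\mathcal N_k$ contains all of the helper cells in (\ref{span}). The mean of $\one_{\mathcal N_l}$ over the nodes $l$ of a cell $\mathsf u$ is $\rho(\mathsf u,\cdot)$. Hence $\hat v_a=h_a/(L\Pi_a)\in\mathbb R^N$ lies in the span of $\{\tilde x_l^1:l\in\mathcal N_k\}$. Its entries sum to one, so it lies in their affine hull.

Each $l\in\mathcal N_k$ has a second label adjacent to $a$. By (\ref{harmless}), $h_a$ has mean one on $\mathcal N_l$, and so
\[
\langle\tilde x_l^1,\hat v_a\rangle=\frac1{L\Pi_a}=\|\hat v_a\|^2 .
\]
Thus $\tilde x_k^2=\hat v_a$ by (\ref{crit}). By (\ref{mom}), $\langle\hat v_a,\hat v_c\rangle=\langle v_a,v_c\rangle/L$, which defines $\Phi$.

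The first labels in $\mathcal N_k$ range exactly over $\partial b$, and the second labels exactly over $\partial a$. Equation (\ref{sim}) follows by induction on $t$. \done

\section{Proof of Lemma 3}
The update of $\theta$ depends on $\beta$ only through $\beta^2$, and $\beta^+=\beta s(1+\tau)/\ell$.

\subsection{Linear terms}
First set the auxiliary coordinates to zero. At (\ref{fix}), differentiating (\ref{opt}) and $\ell$ gives
\begin{equation}\label{diff}
\begin{aligned}
dm&=2\,d\alpha+\tfrac{81}8\,ds+\tfrac14\,dp,& dn&=\tfrac{11}8\,d\tau+\tfrac14\,dp-9\,dq,\\
dg&=\tfrac14\,d\tau-2\,dq,& d\ell&=2\,d\tau-6\,ds-\tfrac23\,d\alpha .
\end{aligned}
\end{equation}
We may thus use $(d\alpha,ds,d\tau,dp,dq)$ as tangent coordinates. In them the Jacobian of (\ref{map}) is
\begin{equation}
\renewcommand{\arraystretch}{1.2}
J=\begin{pmatrix}
1&9&-2&0&0\\
0&0&-\frac1{81}&\frac4{81}&-\frac{56}{27}\\
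\frac{32}{33}&\frac{189}{22}&-\frac32&\frac4{33}&-\frac{60}{11}\\
4&36&-9&1&-24\\
0&\frac3{16}&-\frac1{16}&0&\frac12
\end{pmatrix},
\end{equation}
with
\begin{equation}
99\det(XI-J)=(X-1)(99X^4-34X^2-8X+7).
\end{equation}
Since $34+8+7<99$, all roots of the quartic lie in the open unit disk. The simple eigenvalue $1$ has right and left eigenvectors
\[
R=(0,\tfrac23,3,9,-\tfrac18)^T,\qquad(\tfrac29,\tfrac98,-\tfrac{11}{24},\tfrac19,-5),
\]
whose product is one. By (\ref{diff}), the left eigenvector is the linear form
\begin{equation}\label{left}
\tfrac19\,dm-\tfrac13\,dn+\tfrac16\,dp-8\,dq .
\end{equation}

The set where the auxiliary coordinates vanish is invariant, so the full Jacobian is block triangular. At the fixed point, (\ref{lin}) acts on $(z_r,w_r)$ by
\[
J_r=\begin{pmatrix}3\gamma_r&-2\delta_r\\ \frac43\delta_r&0\end{pmatrix}.
\]
The Gram determinant of $(z_1,w_1)$ is multiplied by $(\det J_1)^2=\frac14$. Since $g=\ell=1$, the first auxiliary coordinate has multiplier $\frac14$.

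For $r\ge2$, (\ref{gd}) gives $|\gamma_r|\le\frac14$ and $\delta_r^2\le(\frac3{16})^2$. Hence $|\operatorname{tr}J_r|+|\det J_r|\le\frac34+\frac3{32}<1$, and $J_r$ has spectral radius less than one. So does its action $\Gamma\mapsto J_r\Gamma J_r^T$ on Gram matrices.

Let $\theta=eR+\omega$ be the spectral decomposition for the full Jacobian. Choose a norm in which the Jacobian contracts the stable part $\omega$. This gives the third line of (\ref{nf}). The derivative of $s(1+\tau)/\ell$ along $R$ is $2+1-2=1$, which gives the second line.

\subsection{Quadratic terms}
The function $e^+-e$ has no linear part. Its quadratic part on the plane $\omega=0$ can therefore be computed on any surface tangent to that plane. We use the surface with zero auxiliary coordinates that is parametrized by $(u,\beta)$ through
\[
\alpha=3,\qquad s=\tfrac13+\tfrac23u,\qquad\tau=2+3u,\qquad p=6+9u,\qquad q=\tfrac14-\tfrac18u .
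\]
On it $e=u$ to first order. Up to cubic terms, (\ref{opt}) gives
\[
\begin{aligned}
g&=1+u+\tfrac38u^2,&\ell&=(1+u)^2+\tfrac19\beta^2,\\
m&=\tfrac92+9u+\tfrac98u^2+\tfrac13\beta^2,&n&=\tfrac72+\tfrac{15}2u+\tfrac{75}{16}u^2 .
\end{aligned}
\]
Substitution in (\ref{map}) yields, to the same order,
\[
\begin{aligned}
m^+-m&=\tfrac{63}{16}u^2-\tfrac56\beta^2,& n^+-n&=-\tfrac{11}{16}u^2-\tfrac12\beta^2,\\
p^+-p&=\tfrac92u^2-\tfrac23\beta^2,& q^+-q&=\tfrac1{32}u^2 .
\end{aligned}
\]
Applying (\ref{left}), the quadratic part of $e^+-e$ is
\[
\big(\tfrac7{16}+\tfrac{11}{48}+\tfrac34-\tfrac14\big)u^2+\big(-\tfrac5{54}+\tfrac16-\tfrac19\big)\beta^2=\tfrac76u^2-\tfrac1{27}\beta^2 .
\]
All other quadratic terms contain $\omega$. This proves the first line of (\ref{nf}). \done

\section{Proof of Lemma 4}
Suppose that $D\bar\beta\le1$. In (\ref{trap}) we have $\Delta\le3\beta$, so $\|\omega^+\|\le(\lambda D+D_0)\beta^2$ with a constant $D_0$ independent of $D$. Fix $D$ with $\lambda D+D_0<D$. Since $\beta^+=\beta(1+O(\beta))$, the third condition of (\ref{trap}) is preserved when $\bar\beta$ is small.

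Put $u=e/\beta$ and $u_*=-\sqrt2/3$. In the region, (\ref{nf}) becomes
\begin{equation}\label{red}
\beta^+=\beta+u\beta^2+O(\beta^3),\qquad u^+=u+\tfrac16\beta\,(u^2-u_*^2)+O(\beta^2).
\end{equation}
Because $u\le u_*+\frac14<-0.22$, we get $0<\beta^+\le\beta-\beta^2/5$. This preserves the first condition and proves $\sum_t(\beta^t)^2\le5\bar\beta$. Because $u+u_*<-\frac23$, we also get
\begin{equation}\label{contr}
|u^+-u_*|\le(1-\beta/9)\,|u-u_*|+O(\beta^2).
\end{equation}
This preserves the second condition when $\bar\beta$ is small.

Finally, (\ref{red}) gives $1/\beta^+-1/\beta=-u+O(\beta)$, which lies between two positive constants. Hence $\sum_t\beta^t=\infty$. The error terms in (\ref{contr}) are summable, so $u^t\to u_*$. The increments of $1/\beta^t$ therefore tend to $\sqrt2/3$, and $\beta^t\sim3/(\sqrt2\,t)$. \done

\end{document}
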